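\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}[1]{\operatorname{\mathsf{I}}\{#1\}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\vp}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\hf}{\hat f}
\newcommand{\NW}{\mathsf{\,NW}}
\newcommand{\GM}{\mathsf{\,GM}}
\newcommand{\MTP}{\ensuremath{\mathrm{MTP}_2}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\numberwithin{equation}{section}

\title{Kernels and designs for which multivariate\\ kernel regression preserves monotonicity}
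\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
By a theorem of Pinelis, the univariate Nadaraya--Watson (NW) estimator always turns monotone data into a monotone curve if and only if the kernel is log concave. This theorem is extended to any number of predictors, each with its own bandwidth. It is proved that (i) on any one rectangular grid, the NW estimator preserves monotonicity for all bandwidths if and only if the kernel is a product of univariate log-concave densities; (ii) a design admits some kernel with this property if and only if its replication counts are multivariate totally positive of order two; and (iii) the Gasser--M\"uller estimator, with any given kernel, has the property if and only if the set of design points is closed under coordinatewise minima and maxima. The kernels are arbitrary measurable probability densities.
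\end{abstract}

\section{Introduction and summary}\label{intro}

Suppose that real responses $y^1,\dots,y^n$ have been recorded at points $x^1,\dots,x^n$ of $\R^d$, and that a regression surface is to be obtained by smoothing these data. Subscripts will refer to coordinates, indexed by $[d]:=\{1,\dots,d\}$. Products, ratios, minima $s\wedge t$, and maxima $s\vee t$ of vectors are taken coordinatewise. We write $s\le t$ if $s_j\le t_j$ for all $j$, and $s\ll t$ if $s_j<t_j$ for all $j$. A function $f$ on a subset of $\R^d$ is \emph{nondecreasing} if $f(s)\le f(t)$ whenever $s\le t$.

The \emph{design} is described by its replication counts and its support:
\begin{equation*}
 w(u):=\#\{i\colon x^i=u\},\qquad S:=\{u\in\R^d\colon w(u)>0\}.
\end{equation*}
For $u\in S$, let $y(u)$ be the mean of the responses recorded at $u$. If the data are monotone, in the sense that $y^i\le y^k$ whenever $x^i\le x^k$ and $x^i\ne x^k$, then $y$ is nondecreasing on $S$. Every nondecreasing function on $S$ arises in this way.

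A \emph{kernel} is a Lebesgue measurable function $\ka\colon\R^d\to[0,\infty)$ with integral $1$. Kernels that differ on a null set are regarded as different, since they may produce different estimates. For a bandwidth vector $h\in(0,\infty)^d$, put
\begin{equation*}
 K_h(u):=\frac{\ka(u/h)}{h_1\cdots h_d}.
\end{equation*}

The \emph{Nadaraya--Watson (NW) estimator} \cite{nadaraya,watson} is
\begin{equation}\label{eq:NW}
 \hf^\NW_h(x):=\frac1{g_h(x)}\sum_{u\in S}y(u)\,w(u)K_h(x-u),
 \qquad g_h(x):=\sum_{u\in S}w(u)K_h(x-u).
\end{equation}
Its domain is the set where $g_h>0$.

The \emph{Gasser--M\"uller (GM) estimator} will be taken in the form
\begin{equation}\label{eq:GM}
 \hf^\GM_h(x):=\sum_{u\in S}y(u)\int_{V(u)}K_h(x-v)\,dv,\qquad x\in\R^d,
\end{equation}
where $V(u)$ is the Voronoi cell of $u$, consisting of the points to which $u$ is a nearest element of $S$ in the Euclidean norm $|\cdot|$. For distinct design points on the line, this is the estimator of \cite{gasser-muller}, with the cells separated by midpoints.

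We say that an estimator \emph{preserves monotonicity} for given $\ka$, $w$, and $h$ if it is nondecreasing on its domain for every nondecreasing $y\colon S\to\R$. A bandwidth is usually selected after the responses are seen, so one wants a guarantee that does not depend on it. Call the pair $(\ka,w)$ \emph{admissible} if the NW estimator preserves monotonicity for $\ka$, $w$, and every $h\in(0,\infty)^d$. Varying $h$ is equivalent to keeping the bandwidths fixed and changing the units in which the predictors are measured.

In these terms, the main result of Pinelis \cite[Theorem~1]{pinelis} says that for $d=1$ the pair $(\ka,w)$ is admissible for all $w$ if and only if $\ka$ is log concave, that is, $\ln\ka$ is concave as a function with values in $[-\infty,\infty)$. The sufficiency goes back to Mukerjee \cite[Remark~2.1]{mukerjee}.

Log-concavity is no longer enough when $d=2$. Let $\ka$ be the uniform density on the closed unit disk, let $h=(1,1)$, take one observation at each point of $\{0,2\}\times\{0,1\}$, and let $y(u)=u_2$. Then
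\begin{equation*}
 \hf^\NW_h(0,\,0.1)=1/2,\qquad \hf^\NW_h(0.9,\,0.1)=0.
\end{equation*}
So we ask:
\begin{itemize}
 \item In dimension $d$, which kernels preserve monotonicity on a grid, and on which designs can monotonicity be preserved by any kernel at all?
\end{itemize}

Our main results, Theorems~\ref{th:kernel} and~\ref{th:design}, answer both parts of this question. All the theorems are proved in Section~\ref{proofs}.

Call $w$ a \emph{grid design} if $w(u)=w_1(u_1)\cdots w_d(u_d)$, where each $w_j$ is nonnegative and has a finite support $S_j$ with at least two points. Call $\ka$ a \emph{log-concave product} if
\begin{equation*}
 \ka(u)=\ka_1(u_1)\cdots\ka_d(u_d)\quad\text{for all }u\in\R^d,
\end{equation*}
where $\ka_1,\dots,\ka_d$ are log-concave kernels on $\R$.

\begin{theorem}\label{th:kernel}
Let $w$ be any grid design in $\R^d$, and let $\ka$ be any kernel. The pair $(\ka,w)$ is admissible if and only if $\ka$ is a log-concave product.
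\end{theorem}

On the line, every design with at least two distinct points is a grid design. Hence the case $d=1$ of Theorem~\ref{th:kernel} contains Pinelis's theorem. For $d\ge2$, monotonicity preservation also forces the kernel to factorize, at every point of $\R^d$, and the single design $\{0,1\}^d$ already suffices for this.

A nonnegative function $w$ on $\R^d$ is \emph{multivariate totally positive of order two} (\MTP) \cite{karlin-rinott} if
\begin{equation}\label{eq:MTP}
 w(s)w(t)\le w(s\wedge t)\,w(s\vee t)\quad\text{for all }s,t\in\R^d.
\end{equation}
A subset of $\R^d$ will be called a \emph{lattice} if it is closed under $\wedge$ and $\vee$. The support of an \MTP\ design is a lattice, and a design without replications is \MTP\ exactly when its support is a lattice. All grid designs are \MTP, as are all designs on the line.

\begin{theorem}\label{th:design}
For any design $w$ in $\R^d$, the following conditions are equivalent:
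\begin{enumerate}[\upshape(i)]
 \item $(\ka,w)$ is admissible for at least one kernel $\ka$;
 \item $w$ is \MTP;
 \item $(\ka,w)$ is admissible for every log-concave product $\ka$.
\end{enumerate}
\end{theorem}

The kernel in (i) may be tailored to the design, and it is not assumed to be a product, log concave, symmetric, or continuous. In particular, if $d\ge2$, then no kernel works for all designs: every kernel fails, at some bandwidth, on a design consisting of two incomparable points.

The implication (ii)$\implies$(iii), which includes the ``if'' part of Theorem~\ref{th:kernel}, follows from classical results. The NW weights form the posterior distribution for a prior proportional to $w$ and additive noise with density $K_h$, and stochastic comparisons under \MTP\ conditions were established by Holley \cite{holley} and by Karlin and Rinott \cite{karlin-rinott}; see also Whitt \cite{whitt}. A short derivation is included below. Our contribution consists in the two converse statements, which we have not found in the literature.

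For everywhere positive kernels, a design that is not \MTP\ fails at \emph{every} small bandwidth. When $S$ has at least two points, let $\de$ denote the least nonzero value of $|s_j-t_j|$ over $s,t\in S$ and $j\in[d]$.

\begin{theorem}\label{th:small}
Let $\ka$ be an everywhere positive log-concave product.
\begin{enumerate}[\upshape(i)]
 \item If the NW estimator preserves monotonicity for $\ka$, $w$, and a given $h$, then its denominator $g_h$ is \MTP.
 \item If $w$ is not \MTP, then there is $h_*>0$ such that the NW estimator fails to preserve monotonicity whenever $\max_jh_j<h_*$. For the standard normal kernel, one can take
 \begin{equation*}
  h_*=\frac{\de}{\sqrt{2\ln(2n^2)}}.
 \end{equation*}
\end{enumerate}
\end{theorem}

Part (i) connects our question with the work of Zartash and Robeva \cite{zartash-robeva} on density estimation. They showed that $g_h$ is \MTP\ for an isotropic normal kernel when $w$ is the indicator of a lattice. They also gave examples in which $g_h$ is not \MTP: one with two incomparable points, and one with a correlated normal kernel on a four-point grid.

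\begin{remark}\label{rem:compact}
Positivity cannot be dropped from Theorem~\ref{th:small}, and one bandwidth cannot replace all bandwidths in Theorem~\ref{th:design}. Indeed, let $\ka$ vanish outside $[-R,R]^d$, and let $\max_jh_j<\de/(2R)$. At each $x$ in the domain of the NW estimator, just one design point $u(x)$ then has positive weight. If $x\le z$, then $u(x)_j<u(z)_j+\de$ for all $j$, so that $u(x)\le u(z)$. Thus monotonicity is preserved, whatever the design, because no smoothing takes place.
\end{remark}

The univariate GM estimator preserves monotonicity for all kernels \cite[Theorem~3]{pinelis}. In higher dimensions the kernel still plays no role, but the design does.

\begin{theorem}\label{th:GM}
Let $\ka$ be any kernel. If $S$ is a lattice, then the GM estimator preserves monotonicity for every $h$. If $S$ is not a lattice, then there are a nondecreasing function $y\colon S\to\{0,1\}$ and points $x\le z$, none of them depending on $\ka$, such that
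\begin{equation*}
 \hf^\GM_h(x)\to1\quad\text{and}\quad\hf^\GM_h(z)\to0\qquad\text{as }\max_jh_j\to0.
\end{equation*}
\end{theorem}

The proof shows that the nearest-point map onto a finite set is order preserving, away from ties, exactly when the set is a lattice. The sufficiency is an instance of Topkis's argument for the monotonicity of minimizers \cite{topkis}. For closed convex sets, the corresponding equivalence is known; see \cite{nishimura-ok,nemeth}.

\section{Discussion}\label{discuss}

We now consider the multivariate forms of the two kinds of applications described in \cite{pinelis}. A design will be called \emph{tie-free} if, for each $j$, the numbers $x^1_j,\dots,x^n_j$ are distinct. A tie-free design is \MTP\ if and only if it is totally ordered. Indeed, for incomparable $s$ and $t$, the point $s\vee t$ differs from $s$ but shares a coordinate with it.

\subsection{Regression settings}

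A smooth monotone fit can be sought by first isotonizing the responses and then smoothing them \cite{mukerjee,mammen}. The first step is available for several predictors; see \cite{dykstra-robertson} for an algorithm and \cite{han-etal} for risk bounds. On a grid, Theorem~\ref{th:kernel} lists all the kernels for which a subsequent NW step is guaranteed to keep the fit monotone. Products of Epanechnikov, triangular, uniform, or normal densities qualify. In contrast, for $d\ge2$, the normal densities are the only spherically symmetric kernels that qualify. This follows from Maxwell's theorem that a spherically symmetric distribution with independent coordinates is normal \cite[Section~III.4]{feller}.

For scattered designs the conclusion is negative. Let $n\ge2$, and suppose that the design points are i.i.d., with independent and continuously distributed coordinates. The design is then almost surely tie-free, and its $d$ coordinate rankings are independent uniform permutations. By Theorem~\ref{th:design}, the probability that it is admissible with some kernel is exactly $(n!)^{1-d}$.

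One remedy is to isotonize after smoothing, as in \cite{chernozhukov-etal,westling-etal}. Another is to pass to the lattice generated by $S$, as is done for densities in \cite{zartash-robeva}. If $y$ is extended to that lattice in any nondecreasing way and its points are given equal weights, then Theorems~\ref{th:design} and~\ref{th:GM} guarantee a monotone fit.

\subsection{Matchings}

Matching the order statistics of $d+1$ samples without ties produces monotone data with $x^1\ll\dots\ll x^n$. For such a design with $n\ge2$, the pair $(\ka,w)$ is admissible if and only if
\begin{equation}\label{eq:D}
 \ka(u)\,\ka(u+b+c)\le\ka(u+b)\,\ka(u+c)
 \quad\text{for all }u\in\R^d,\ b\gg0,\ c\ge0.
\end{equation}
The necessity is a case of Lemma~\ref{lem:D} below. The sufficiency follows from Lemma~\ref{lem:four}, whose hypothesis is an identity for $s\le t$ and is an instance of \eqref{eq:D} for $t\ll s$. Together with Theorem~\ref{th:design}, this describes all admissible pairs with a tie-free design.

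Condition \eqref{eq:D} holds for every normal density whose inverse covariance matrix has nonnegative entries. So the grid in Theorem~\ref{th:kernel} cannot be replaced by an arbitrary \MTP\ design, and the kernel in Theorem~\ref{th:design}(i) really need not be a product.

\section{Proofs}\label{proofs}

We begin by restating admissibility without denominators. Call $U\subseteq\R^d$ an \emph{upper set} if its indicator is nondecreasing. Given $\theta\in(0,\infty)^d$, which stands for $1/h$, put
\begin{equation*}
 \mu_x(u):=w(u)\,\ka(x-\theta u),\qquad \mu_x(U):=\sum_{u\in S\cap U}\mu_x(u).
\end{equation*}
The same notation for sums over sets will be used for other weights. After normalization, the $\mu_x(u)$ are the NW weights at the point $hx$. The pair $(\ka,w)$ is admissible if and only if
\begin{equation}\label{eq:cross}
 \mu_x(U)\,\mu_z(U^c)\le\mu_x(U^c)\,\mu_z(U)
\end{equation}
for all $\theta\gg0$, all $x\le z$, and all upper sets $U$. Indeed, if $\mu_x(S)\mu_z(S)=0$, then both sides vanish. Otherwise, \eqref{eq:cross} says that $\mu_x(U)/\mu_x(S)\le\mu_z(U)/\mu_z(S)$. It remains to note that a nondecreasing function on $S$ is a constant plus a nonnegative combination of indicators of upper sets.

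Admissibility is retained under the \emph{reflection} that replaces $\ka(u)$ and $w(u)$ by $\ka(-u)$ and $w(-u)$. We shall also use the elementary fact that a log-concave function $k$ on $\R$ satisfies
\begin{equation}\label{eq:lc}
 k(u)\,k(u+b+c)\le k(u+b)\,k(u+c)\quad\text{for }u\in\R,\ b\ge0,\ c\ge0.
\end{equation}

\begin{lemma}\label{lem:four}
Suppose that $S$ is a lattice and that
$\mu_x(s)\mu_z(t)\le\mu_x(s\wedge t)\mu_z(s\vee t)$
for all $\theta\gg0$, $x\le z$, and $s,t\in S$. Then $(\ka,w)$ is admissible. In particular, this is so if $w$ is \MTP\ and $\ka$ is a log-concave product.
\end{lemma}

\begin{proof}
The four functions theorem \cite{ahlswede-daykin} states that if nonnegative functions $f_1,\dots,f_4$ on a finite distributive lattice satisfy $f_1(s)f_2(t)\le f_3(s\wedge t)f_4(s\vee t)$ for all $s,t$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. If $U$ is an upper set, $s\in U$, and $t\notin U$, then $s\wedge t\notin U$ and $s\vee t\in U$. So the theorem applies on $S$ to the functions $\mu_x\mathsf I_U$, $\mu_z\mathsf I_{U^c}$, $\mu_x\mathsf I_{U^c}$, $\mu_z\mathsf I_U$, where $\mathsf I$ denotes the indicator. This gives \eqref{eq:cross}.

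For the last assertion, by \eqref{eq:MTP} it is enough to check, for each $j$, that
\begin{equation*}
 \ka_j(x_j-\theta_js_j)\,\ka_j(z_j-\theta_jt_j)
 \le\ka_j\big(x_j-\theta_j(s_j\wedge t_j)\big)\,\ka_j\big(z_j-\theta_j(s_j\vee t_j)\big).
\end{equation*}
For $s_j\le t_j$ this is an identity. For $s_j>t_j$ it is \eqref{eq:lc} with $u=x_j-\theta_js_j$, $b=\theta_j(s_j-t_j)$, and $c=z_j-x_j$.
\end{proof}

\begin{lemma}\label{lem:D}
Suppose that $(\ka,w)$ is admissible and that $S$ has a least element $s$ and a greatest element $t$, with $s\ll t$. Then \eqref{eq:D} holds.
\end{lemma}

\begin{proof}
We may assume that the left side of \eqref{eq:D} is positive. Take $\theta=b/(t-s)$, $x=u+\theta t$, and $z=x+c$. Then $\mu_x(t)=w(t)\ka(u)$ and $\mu_z(s)=w(s)\ka(u+b+c)$ are positive. On $S$, the indicator of $\{t\}$ is nondecreasing and that of $\{s\}$ is nonincreasing. Therefore
\begin{equation*}
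 \frac{\mu_x(t)}{\mu_x(S)}\le\frac{\mu_z(t)}{\mu_z(S)}
 \quad\text{and}\quad
 \frac{\mu_z(s)}{\mu_z(S)}\le\frac{\mu_x(s)}{\mu_x(S)}.
\end{equation*}
Multiplying, we get $\mu_x(t)\mu_z(s)\le\mu_x(s)\mu_z(t)$, which is \eqref{eq:D}.
\end{proof}

The next lemma is the source of the factorization. When one bandwidth is very small, the estimator behaves in nearly the same way around each level of the corresponding predictor. A monotone function can repeat itself in this manner only by being constant.

\begin{lemma}\label{lem:lines}
Let $w$ be a grid design, and let $(\ka,w)$ be admissible. Fix $i\in[d]$, and write points of $\R^d$ as $(\eta,v)$, where $\eta$ is the $i$th coordinate. Let
\begin{equation*}
 G=\prod_{j\ne i}(x_j-\theta_jS_j)
\end{equation*}
for some real $x_j$ and positive $\theta_j$. If the functions $\ka(\cdot,v)$, $v\in G$, are all Lebesgue integrable on $\R$, then
\begin{equation}\label{eq:minor}
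 \ka(\eta,v)\,\ka(\eta',v')=\ka(\eta',v)\,\ka(\eta,v')
 \quad\text{for all }\eta,\eta'\in\R\text{ and }v,v'\in G.
\end{equation}
\end{lemma}

\begin{proof}
For $d=1$ there is nothing to prove. Otherwise, let $x:=(x_j)_{j\ne i}$, $\theta:=(\theta_j)_{j\ne i}$, $T:=\prod_{j\ne i}S_j$, and
\begin{equation*}
 \nu_\eta(t):=\ka(\eta,x-\theta t)\prod_{j\ne i}w_j(t_j),\qquad t\in T.
\end{equation*}
Fix $\eta,\eta'\in\R$ and points $a<b$ in $S_i$. For large $\la$ we have $(\eta+\la a,x)\le(\eta'+\la b,x)$. Apply \eqref{eq:cross} to these two points, with the scale vector $(\la,\theta)$ and the upper set $\R\times U$, where $U$ is an upper set in $\R^{d-1}$. The design point $(c,t)$ receives the respective weights
\begin{equation*}
 w_i(c)\,\nu_{\eta+\la(a-c)}(t)\quad\text{and}\quad w_i(c)\,\nu_{\eta'+\la(b-c)}(t).
\end{equation*}
Add up the first weights over $c\ne a$ and $t\in T$, and the second weights over $c\ne b$ and $t\in T$. The total is a nonnegative integrable function of $\la$, so it tends to $0$ along some sequence $\la\to\infty$. Passing to the limit and cancelling $w_i(a)w_i(b)$, we obtain
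\begin{equation*}
 \nu_\eta(U)\,\nu_{\eta'}(U^c)\le\nu_\eta(U^c)\,\nu_{\eta'}(U).
\end{equation*}
Since $\eta$ and $\eta'$ can be interchanged, this is an equality. Equivalently, $\nu_\eta(U)\nu_{\eta'}(T)=\nu_{\eta'}(U)\nu_\eta(T)$. A singleton is the difference of two nested upper sets, so $\nu_\eta(t)\nu_{\eta'}(T)=\nu_{\eta'}(t)\nu_\eta(T)$ for all $t\in T$. Hence $\nu_\eta$ and $\nu_{\eta'}$ are linearly dependent, and \eqref{eq:minor} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:kernel}]
The ``if'' part is contained in Lemma~\ref{lem:four}. Suppose now that $(\ka,w)$ is admissible.

Fubini's theorem gives integrability only on almost all lines, and we shall remove the exceptional sets one coordinate at a time. We claim that for each $k\in\{0,\dots,d\}$ there are kernels $\ka_1,\dots,\ka_k$ on $\R$, a kernel $L_k$ on $\R^{d-k}$, and a null set $N_k\subset\R^{d-k}$ such that
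\begin{equation}\label{eq:claim}
 \ka(\xi,v)=\ka_1(\xi_1)\cdots\ka_k(\xi_k)\,L_k(v)
 \quad\text{for all }\xi\in\R^k\text{ and all }v\notin N_k.
\end{equation}
Here $\R^0$ is a single point of measure $1$. The claim is trivial for $k=0$. For $k=d$, it says that $\ka$ factorizes everywhere.

Assume \eqref{eq:claim} for some $k<d$. Write $v=(\eta,p)\in\R\times\R^{d-k-1}$ and $P(\xi):=\ka_1(\xi_1)\cdots\ka_k(\xi_k)$. There is a set $E\subseteq\R^{d-k-1}$ of full measure such that, for $p\in E$, the set $\{\eta\colon(\eta,p)\in N_k\}$ is null and $L_k(\cdot,p)$ is integrable. Let $L_{k+1}(p):=\int L_k(\eta,p)\,d\eta$ on $E$, and $L_{k+1}:=0$ off $E$. Then $L_{k+1}$ is a kernel. Moreover, for $p\in E$ and \emph{every} $\xi$, the function $\ka(\xi,\cdot,p)$ is integrable, with
\begin{equation}\label{eq:lineint}
 \int_\R\ka(\xi,\eta,p)\,d\eta=P(\xi)L_{k+1}(p).
\end{equation}

Fix two points in each $S_j$ with $j>k+1$. Suppose that $p^0$ and $p$ in $\R^{d-k-1}$ differ in all coordinates. In each coordinate, a unique decreasing affine map carries the two fixed points onto $\{p^0_j,p_j\}$. Let $H(p^0,p)$ be the image of $\prod_{j>k+1}S_j$ under the product of these maps. This set contains $p^0$ and $p$. All its points have the form $p^0+\gamma(p-p^0)$, where the vector $\gamma$ belongs to a finite set not depending on $(p^0,p)$. Each map $(p^0,p)\mapsto p^0+\gamma(p-p^0)$ is linear and surjective, so preimages of null sets under it are null. Thus $H(p^0,p)\subseteq E$ for almost all $(p^0,p)$. We can therefore fix $p^0$ such that $L_{k+1}(p^0)>0$ and $H(p^0,p)\subseteq E$ for all $p$ outside a null set $N_{k+1}$. (If $k+1=d$, this is trivial, and $N_d$ is empty.)

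Fix also $\xi^0$ with $P(\xi^0)>0$, and let $\ka_{k+1}$ be the function $\ka(\xi^0,\cdot,p^0)$ divided by its integral, which is positive by \eqref{eq:lineint}. Take any $\xi\in\R^k$ and $p\notin N_{k+1}$. For each $j\le k$, some decreasing affine image of $S_j$ contains both $\xi_j$ and $\xi^0_j$. The product of these images with $H(p^0,p)$ is a set $G$ to which Lemma~\ref{lem:lines} applies, with $i=k+1$. Consequently, $\ka(\xi,\cdot,p)$ is a constant multiple of $\ka_{k+1}$ on all of $\R$. By \eqref{eq:lineint}, the constant is $P(\xi)L_{k+1}(p)$. This proves \eqref{eq:claim} with $k+1$ in place of $k$.

It remains to show that each factor $\ka_j$ is log concave. By Lemma~\ref{lem:D}, \eqref{eq:D} holds. For $i\ne j$, take $c_i=0$, and choose $u_i$ and $b_i>0$ with $\ka_i(u_i)\ka_i(u_i+b_i)>0$. After cancellation, \eqref{eq:D} shows that $\ka_j$ satisfies \eqref{eq:lc}. Hence $\{\ka_j>0\}$ is an interval, on which $\ln\ka_j$ is midpoint concave. As in \cite{pinelis}, we finish with Sierpi\'nski's theorem \cite{sierpinski}: a real-valued measurable midpoint concave function on an open interval is continuous. Midpoint concavity gives the concavity inequality with dyadic weights for any two points of $\{\ka_j>0\}$, including any endpoints that belong to it. Continuity in the interior then gives it for all weights.
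\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:design}]
The implication (ii)$\implies$(iii) is in Lemma~\ref{lem:four}, and (iii)$\implies$(i) is trivial. Assume that $(\ka,w)$ is admissible. Steps~1--4 below extract from \eqref{eq:cross} a family of inequalities that do not involve $\ka$, and Steps~5 and~6 deduce \eqref{eq:MTP} from them.

For $I\subseteq[d]$, write $u_I:=(u_j)_{j\in I}$. In sums of vectors, elements of $\R^I$ are padded with zeros.

We may assume that no coordinate is constant on $S$. Indeed, the case of a one-point set $S$ is trivial. Otherwise, let $M$ be the set of constant coordinates, with $u_M=c$ on $S$. Choose $\eta\in\R^M$ such that the section $\ka(\cdot,\eta)$ has a finite positive integral, and take $x_M=z_M=\eta+\theta_Mc$ in \eqref{eq:cross}. We see that the normalized section, paired with the design obtained by deleting the coordinates in $M$, is admissible. This deletion does not affect \eqref{eq:MTP}.

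\step{Step 1: letting some bandwidths tend to $0$ and others to $\infty$.}
Let $[d]$ be the disjoint union of $I$, $J$, and $M$, and let $a\le b$ be points of $\R^I$. Fix $\theta\in(0,\infty)^J$. For $c\in\{a,b\}$ and $x\in\R^d$, put
\begin{equation*}
 \nu^c_x(u):=\ii{u_I=c}\,w(u)\,\ka(x-\theta u_J).
\end{equation*}
We claim that, for almost all $x$ and all upper sets $U$,
\begin{equation}\label{eq:limit}
 \nu^a_x(U)\,\nu^b_x(U^c)\le\nu^a_x(U^c)\,\nu^b_x(U).
\end{equation}

Apply \eqref{eq:cross} to the points $x+\la a\le x+\la b$, with the scale vector equal to $\la$ on $I$, to $\theta$ on $J$, and to $1/\la$ on $M$. The weight of $u\in S$ at the point $x+\la c$ is
\begin{equation*}
 w(u)\,\ka\big(x+\la(c-u_I)-\theta u_J-u_M/\la\big).
\end{equation*}
As $\la\to\infty$, this function of $x$ converges to $\nu^c_x(u)$ in $L^1$ on bounded sets. For $u_I=c$, this is the continuity of translations in $L^1$. For $u_I\ne c$, it holds because the integral of $\ka$ over a bounded set moving off to infinity tends to $0$. Along some sequence $\la\to\infty$, these finitely many functions converge almost everywhere, which proves \eqref{eq:limit}.

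\step{Step 2: $S$ has a least and a greatest element.}
Let $t$ be the lexicographically largest point of $S$, and suppose that $s\ne t$ is a maximal element of $S$ for the order $\le$. Let $k$ be the first index with $s_k\ne t_k$, so that $s_k<t_k$. Use Step~1 with $I=\{1,\dots,k\}$, $J=\emptyset$, $a=s_I$, $b=t_I$, and
\begin{equation*}
 U=\{u\colon u_j\ge s_j\text{ for all }j>k\},
\end{equation*}
at a point $x$ where \eqref{eq:limit} holds and $\ka(x)>0$. A point $u\in U$ with $u_I=b$ satisfies $u\ge s$ and $u\ne s$, so it is not in $S$. Thus $\nu^b_x(U)=0$, whereas $\nu^b_x(U^c)\ge\nu^b_x(t)>0$ and $\nu^a_x(U)\ge\nu^a_x(s)>0$. This contradicts \eqref{eq:limit}.

So $t$ is the only maximal element of the finite set $S$, and hence the greatest one. By reflection, $S$ also has a least element. These two points differ in every coordinate, since no coordinate is constant on $S$. By Lemma~\ref{lem:D}, $\ka$ satisfies \eqref{eq:D}.

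\step{Step 3: exponential decay on two orthants.}
Let $\zeta$ be a Lebesgue density point of $\{\ka>0\}$. We claim that, for some positive constants $C$ and $\gamma$,
\begin{equation}\label{eq:decay}
 \ka(u)\le Ce^{-\gamma|u|}\quad\text{whenever $u\ge\zeta$ or $u\le\zeta$.}
\end{equation}
By reflection, it suffices to treat $u\ge\zeta$. The set of points $o\ll\zeta$ with $\ka(o)>0$ has positive measure. Choose such a point $o$ so that $\ka$ is integrable on each of the $d$ lines through $o$ parallel to the axes.

For $o\ll v\ll u$, \eqref{eq:D} gives $\ka(o)\ka(u)\le\ka(v)\ka(o+u-v)$. Take square roots, integrate in $v$, and use the Cauchy--Schwarz inequality to get
\begin{equation*}
 \sqrt{\ka(o)\ka(u)}\,\prod_{j=1}^d(u_j-o_j)\le1.
\end{equation*}
So $\ka$ is bounded on $\{u\colon u\ge\zeta\}$. Next, let $e_j$ be the $j$th standard basis vector. By integrability, there is $\tau_j>0$ with $\ka(o+\tau_je_j)\le\ka(o)/2$. For $u\ge\zeta$, \eqref{eq:D} gives $\ka(o)\ka(u+\tau_je_j)\le\ka(u)\ka(o+\tau_je_j)$, whence $\ka(u+\tau_je_j)\le\ka(u)/2$. Iterating, we find that
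\begin{equation*}
 \ka(u)\le2^{-\sum_j\lfloor(u_j-\zeta_j)/\tau_j\rfloor}\,\sup_{v\ge\zeta}\ka(v)
 \quad\text{for }u\ge\zeta,
\end{equation*}
and \eqref{eq:decay} follows.

\step{Step 4: isolating one determinant.}
Let $I$ and $J$ be disjoint nonempty subsets of $[d]$, and let $a\le b$ be points of $\R^I$. For $v\in\R^J$, put
\begin{equation}\label{eq:ab}
 \al(v):=\sum_{u\colon u_I=a,\ u_J=v}w(u),\qquad
 \be(v):=\sum_{u\colon u_I=b,\ u_J=v}w(u).
\end{equation}
Suppose that $p\ll q$ in $\R^J$ and that every $v$ in the support of $\al+\be$ satisfies $v\le p$ or $v\ge q$. We claim that
\begin{equation}\label{eq:det}
 \al(q)\be(p)\le\al(p)\be(q).
\end{equation}

Let $\Delta(v,v'):=\al(v)\be(v')-\al(v')\be(v)$, and write points of $\R^d$ as $(\xi,x)$ with $x\in\R^J$. For $U=\{u\colon u_J\ge q\}$, inequality \eqref{eq:limit} becomes
\begin{equation}\label{eq:sum}
 \sum_{v\ge q}\ \sum_{v'\le p}\Delta(v,v')\,\ka(\xi,x-\theta v)\,\ka(\xi,x-\theta v')\le0,
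\end{equation}
where only finitely many coefficients are nonzero. For each $\theta\gg0$, this holds for almost all $(\xi,x)$. The left side is Lebesgue measurable in $(\xi,x,\theta)$, since $\ka$ is composed here with surjective linear maps. By Fubini's theorem and the Lebesgue density theorem, we can fix $\xi$ with the following three properties:
\begin{itemize}
 \item the function $L:=\ka(\xi,\cdot)$ is measurable and has a positive integral;
 \item \eqref{eq:sum} holds for almost all $(x,\theta)$;
 \item for almost all $m\in\{L>0\}$, the point $(\xi,m)$ is a density point of $\{\ka>0\}$.
\end{itemize}
Choose such an $m$ that is also a density point of $\{L>0\}$ in $\R^J$. For natural $N$, put
\begin{equation*}
 \Omega:=\{(l,r)\colon l\ll m\ll r\},\qquad
 Z_N:=\int_\Omega L(l)L(r)\prod_{j\in J}(r_j-l_j)^N\,dl\,dr.
\end{equation*}
Then $Z_N>0$ because $m$ is a density point of $\{L>0\}$, and $Z_N<\infty$ by \eqref{eq:decay} with $\zeta=(\xi,m)$.

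The formulas $l=x-\theta q$ and $r=x-\theta p$ define a linear bijection from $\{(x,\theta)\colon\theta\gg0\}$ onto $\{(l,r)\colon l\ll r\}$. For $v\ge q$ and $v'\le p$, let
\begin{equation*}
 \vp:=\frac{v-q}{q-p}\ge0,\qquad \vp':=\frac{p-v'}{q-p}\ge0.
\end{equation*}
The term of \eqref{eq:sum} indexed by $(v,v')$ is then $\Delta(v,v')L(l')L(r')$, where
\begin{equation*}
 l':=l-\vp(r-l),\qquad r':=r+\vp'(r-l).
\end{equation*}
The linear map $(l,r)\mapsto(l',r')$ sends $\Omega$ into itself, multiplies $r_j-l_j$ by $1+\vp_j+\vp'_j$, and has determinant $A(v,v'):=\prod_{j\in J}(1+\vp_j+\vp'_j)$. Hence
\begin{equation*}
 0\le\int_\Omega L(l')L(r')\prod_{j\in J}(r_j-l_j)^N\,dl\,dr\le A(v,v')^{-N-1}Z_N.
\end{equation*}
For $(v,v')=(q,p)$ the map is the identity, and for every other pair $A(v,v')>1$. Multiply \eqref{eq:sum} by $\prod_{j\in J}(r_j-l_j)^N/Z_N$ and integrate over $\Omega$ to obtain
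\begin{equation*}
 \Delta(q,p)\le\sum_{\substack{v\ge q,\ v'\le p\\(v,v')\ne(q,p)}}|\Delta(v,v')|\,A(v,v')^{-N-1}.
\end{equation*}
Letting $N\to\infty$ proves \eqref{eq:det}.

\medskip
In the last two steps, for incomparable $s,t\in S$, we let $J:=\{j\colon s_j<t_j\}$ and $I:=[d]\setminus J$. Listing the coordinates in $I$ first, we have
\begin{equation}\label{eq:st}
 s=(b,p),\quad t=(a,q),\quad s\wedge t=(a,p),\quad s\vee t=(b,q),
\end{equation}
where $a\le b$, $a\ne b$, and $p\ll q$.

\step{Step 5: $S$ is a lattice.}
We show that $s\wedge t\in S$ and $s\vee t\in S$ for $s,t\in S$, by induction on the number $k$ of coordinates in which $s$ and $t$ differ. Comparable pairs, in particular those with $k\le1$, need no argument. So assume \eqref{eq:st}, and note that $\#J<k$.

Fix $j\in J$, and define $\al$ and $\be$ on $\R$ by \eqref{eq:ab} with $\{j\}$ in place of $J$. Step~4 applies to any two consecutive points of the support of $\al+\be$. Hence $\rho:=\be/(\al+\be)$ is nondecreasing on this support. Since $\be(p_j)>0$ and $\al(q_j)>0$, we get
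\begin{equation*}
 0<\rho(p_j)\le\rho(q_j)<1.
\end{equation*}
Thus $\al(p_j)>0$ and $\be(q_j)>0$. That is, there are points $u^j$ and $v^j$ in $S$ with
\begin{equation*}
 u^j_I=a,\quad u^j_j=p_j,\qquad v^j_I=b,\quad v^j_j=q_j.
\end{equation*}

The points $u^j$ and $s$ agree in coordinate $j$ and in all the coordinates in which $t$ and $s$ agree. By induction, $u^j\wedge s\in S$. Likewise, $v^j\vee t\in S$. Two points with the same $I$-part differ in at most $\#J<k$ coordinates, so by induction the sets $\{u\in S\colon u_I=a\}$ and $\{u\in S\colon u_I=b\}$ are lattices. They therefore contain, respectively,
\begin{equation*}
 \bigvee_{j\in J}(u^j\wedge s)=(a,p)\quad\text{and}\quad\bigwedge_{j\in J}(v^j\vee t)=(b,q).
\end{equation*}
This completes the induction.

\step{Step 6: $w$ is \MTP.}
We use the standard reduction of a lattice inequality to minimal configurations. Suppose that \eqref{eq:MTP} fails. Any violating pair consists of incomparable points of $S$. Choose one with the least $\sum_j|s_j-t_j|$, and write it as in \eqref{eq:st}. Now $\al=w(a,\cdot)$ and $\be=w(b,\cdot)$ in \eqref{eq:ab}, and the violation says that \eqref{eq:det} is false.

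Take any $v$ in the support of $\al+\be$, so that $(c,v)\in S$ for some $c\in\{a,b\}$. Let $v^*:=(v\vee p)\wedge q$. By Step~5, both
\begin{equation*}
 (a,v^*)=\big((c,v)\vee(s\wedge t)\big)\wedge t\quad\text{and}\quad(b,v^*)=(a,v^*)\vee s
\end{equation*}
belong to $S$, so that $\al(v^*)\be(v^*)>0$. If $v^*\notin\{p,q\}$, then by minimality \eqref{eq:MTP} holds for the pair $(b,p),(a,v^*)$ and for the pair $(b,v^*),(a,q)$. That is,
\begin{equation*}
 \al(v^*)\be(p)\le\al(p)\be(v^*)\quad\text{and}\quad\al(q)\be(v^*)\le\al(v^*)\be(q).
\end{equation*}
Multiplying and cancelling, we get \eqref{eq:det}, a contradiction. So $v^*\in\{p,q\}$. Since $p\ll q$, this means that $v\le p$ or $v\ge q$. But then the hypothesis of Step~4 is satisfied, and again \eqref{eq:det} holds. This contradiction proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
(i) Take any $s,t\in\R^d$, let $J:=\{j\colon s_j<t_j\}$, and define
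\begin{equation*}
 y(u):=\prod_{j\in J}\frac{\ka_j\big((t_j-u_j)/h_j\big)}{\ka_j\big((s_j-u_j)/h_j\big)}.
\end{equation*}
By \eqref{eq:lc}, each of these positive factors is nondecreasing in $u_j$. So $y$ is nondecreasing. Also,
\begin{equation*}
 y(u)K_h\big((s\wedge t)-u\big)=K_h(t-u),\qquad y(u)K_h(s-u)=K_h\big((s\vee t)-u\big).
\end{equation*}
Therefore
\begin{equation*}
 \frac{g_h(t)}{g_h(s\wedge t)}=\hf^\NW_h(s\wedge t)\le\hf^\NW_h(s)=\frac{g_h(s\vee t)}{g_h(s)},
\end{equation*}
which shows that $g_h$ is \MTP.

(ii) Let $s$ and $t$ violate \eqref{eq:MTP}, and consider the following constant multiple of $g_h$:
\begin{equation*}
 \tilde g_h(x):=\sum_{u\in S}w(u)\,\frac{\ka\big((x-u)/h\big)}{\ka(0)}.
\end{equation*}
A log-concave kernel on $\R$ is bounded and vanishes at infinity. Hence $\tilde g_h(x)\to w(x)$ for each $x$ as $\max_jh_j\to0$. For all small enough $\max_jh_j$, the function $\tilde g_h$ thus violates \eqref{eq:MTP} at $s,t$, and part (i) applies.

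For the standard normal kernel, put $\vp:=\exp\{-\de^2/(2\max_jh_j^2)\}$. If $\max_jh_j<h_*$, then $2n^2\vp<1$. For $x\in\{s,t,s\wedge t,s\vee t\}$, each $u\in S\setminus\{x\}$ differs from $x$ by at least $\de$ in some coordinate, so that $w(x)\le\tilde g_h(x)\le w(x)+n\vp$. Since $w(s\wedge t)+w(s\vee t)\le n$ and $w$ is integer valued,
\begin{align*}
 \tilde g_h(s\wedge t)\,\tilde g_h(s\vee t)
 &\le w(s\wedge t)\,w(s\vee t)+n^2\vp+n^2\vp^2\\
 &<w(s\wedge t)\,w(s\vee t)+1\le w(s)w(t)\le\tilde g_h(s)\,\tilde g_h(t).
\end{align*}
Part (i) again completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:GM}]
Let $G$ be the complement of the union of the hyperplanes $\{x\colon|x-s|=|x-t|\}$ over distinct $s,t\in S$. This set is open and has full measure. Each $x\in G$ has a unique nearest point $\pi(x)\in S$, and $\pi$ is locally constant on $G$. By \eqref{eq:GM},
\begin{equation}\label{eq:GMconv}
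 \hf^\GM_h(x)=\int_{\R^d}y\big(\pi(x-hv)\big)\,\ka(v)\,dv.
\end{equation}

Suppose that $S$ is a lattice. Take $x\le z$ in $G$, and let $s:=\pi(x)$ and $t:=\pi(z)$. Then
\begin{equation*}
 |x-s|^2+|z-t|^2-|x-(s\wedge t)|^2-|z-(s\vee t)|^2
 =2\sum_{j\colon s_j>t_j}(z_j-x_j)(s_j-t_j)\ge0.
\end{equation*}
As $|z-(s\vee t)|\ge|z-t|$, we get $|x-(s\wedge t)|\le|x-s|$. By uniqueness, $s\wedge t=s$, that is, $\pi(x)\le\pi(z)$. Now \eqref{eq:GMconv} shows that the GM estimator preserves monotonicity.

Conversely, suppose that $\pi(x)\le\pi(z)$ for all $x\le z$ in $G$. We show that $S$ is a lattice. Let $F(x):=\min_{u\in S}|x-u|^2$. Take $s,t\in S$, and put $c:=t-(s\wedge t)=(s\vee t)-s\ge0$. Choose $\vp\in\R^d$ so that $(s\wedge t)+\vp$ and $s+\vp$ lie in $G$, and let
\begin{equation*}
 x(\tau):=(s\wedge t)+\vp+\tau c,\qquad z(\tau):=s+\vp+\tau c,\qquad\tau\in[0,1].
\end{equation*}
Each of these two segments meets each of the excluded hyperplanes at most once. The vector $z(\tau)-x(\tau)=s-(s\wedge t)$ is nonnegative and orthogonal to $c$. So, for all but finitely many $\tau$,
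\begin{equation*}
 \frac d{d\tau}\big[F(z(\tau))-F(x(\tau))\big]
 =-2\big\langle c,\ \pi(z(\tau))-\pi(x(\tau))\big\rangle\le0.
\end{equation*}
Since $F$ is continuous, the bracket is nonincreasing on $[0,1]$. Comparing its values at $0$ and $1$ and letting $\vp\to0$, we obtain
\begin{equation*}
 F(s\vee t)+F(s\wedge t)\le F(s)+F(t)=0.
\end{equation*}
Hence $s\vee t$ and $s\wedge t$ belong to $S$.

Thus, if $S$ is not a lattice, then there are $x\le z$ in $G$ for which $\pi(x)\le\pi(z)$ fails. The function $y(u):=\ii{u\ge\pi(x)}$ is nondecreasing, and $y\circ\pi$ equals $1$ near $x$ and $0$ near $z$. The two stated limits follow from \eqref{eq:GMconv} by dominated convergence.
\end{proof}

\end{document}
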